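# Optimal Accuracy of Mutual Aiming in Fractional Order Conflict-Controlled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a conflict-controlled system with the Caputo derivative of an order $\alpha\in(0,1)$ can be kept to its Grünwald–Letnikov approximation with a step $h$, when the controls are switched at the nodes of a partition of diameter $\delta$. The right-hand side is continuous and locally Lipschitz in the state, grows at most linearly, and satisfies the Isaacs condition. We construct a mutual aiming procedure that uses the histories of the motions and has the error $O(h^\alpha+\rho(\delta)+\omega(\delta))$. Here $\omega$ is the modulus of continuity of the right-hand side in time, and $\rho(\delta)$ equals $(\delta\ln(e/\delta))^\alpha$, $\delta^{1/2}\ln(e/\delta)$ or $\delta^{1/2}$ for $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$, respectively. For one autonomous planar system and uniform partitions, no deterministic procedure with piecewise constant controls improves the order $h^\alpha+\rho(\delta)$. For the same system and $h\le\delta$, the usual extremal shift procedure has the worse exact order $\delta^{\alpha/2}$. If the state is measured only at the nodes, our upper estimate remains valid for $\alpha>1/2$, and up to a logarithmic factor for $\alpha\le1/2$.

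**Keywords:** Fractional differential equation, approximation, control with a guide, extremal shift, rate of convergence.

## 1 Introduction

This paper concerns control with a guide [1] for systems with the Caputo derivative of an order $\alpha\in(0,1)$ and unknown disturbances. For background on fractional calculus, see [2, 3].

Gomoyunov [4] approximated such a system by a retarded type system obtained from the Grünwald–Letnikov (G.-L.) differences with a step $h$. Using the mutual aiming scheme of [5] and the Lyapunov inequality of [6], he proved that the extremal shift rule keeps the two motions arbitrarily close if $h$ and the partition diameter $\delta$ are small enough [4, Theorem 3]. In [7], this theorem led to the existence of the game value and to the convergence of the approximating values. Other feedback constructions were developed in [8] and, for Volterra equations, in [9]. As far as we know, the best attainable accuracy has not been determined. The Lyapunov argument of [4, 6], made quantitative, gives the order $(h+\delta)^{\alpha/2}$ for autonomous systems.

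In the first part of the paper, we keep the approximating system and the assumptions of [4] but change the aiming direction. With the time interval normalized to $[0,1]$, put
$$
\ell=\ln(e/\delta),\qquad
\rho(\delta)=\begin{cases}(\delta\ell)^\alpha,&\alpha<1/2,\\ \delta^{1/2}\ell,&\alpha=1/2,\\ \delta^{1/2},&\alpha>1/2.\end{cases}\tag{1}
$$
Theorem 1 gives a procedure that uses the histories of the motions and has the error $O(h^\alpha+\rho(\delta)+\omega(\delta))$, where $\omega$ is the modulus of continuity of the right-hand side in time. It follows that, for Lipschitz quality indices, the approximating game values at the initial time converge at the rate $O(h^\alpha)$. Theorem 2 gives a procedure that, like the one in [4], measures the state only at the nodes. Its estimate is the same for $\alpha>1/2$ and loses a logarithmic factor for $\alpha\le 1/2$.

In the second part, we study an autonomous planar system and uniform partitions. Theorem 3 shows that every deterministic procedure with piecewise constant controls has an error of order at least $h^\alpha+\rho(\delta)$. Thus both the exponents and the logarithms in (1) are optimal. Theorem 4 shows that the procedure of [4] has an error of order at least $\delta^{\alpha/2}$. Since $\rho(\delta)=o(\delta^{\alpha/2})$, Theorem 1 cannot be obtained by a finer analysis of that procedure.

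Several tools are borrowed. Aiming along the gradient of a potential is the principle of Blackwell's approachability theory and its extensions [10, 11]. The hyperbolic cosine potential comes from balancing games [12]. Lemma 2 is a deterministic form of the Azuma–Hoeffding inequality; see [13] for this type of correspondence. We also use Kolmogorov's dyadic chaining. Functionals of the predicted future deviation of fractional motions appear in [9].

Sect. 2 collects auxiliary estimates, and Sect. 3 describes the two systems. The procedures are constructed in Sects. 4 and 5. The lower estimates are proved in Sects. 6 and 7, and Sect. 8 concludes the paper.

## 2 Preliminaries

### 2.1 Notations

Fix $\alpha\in(0,1)$ and $n\in\mathbb N$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $B(R)$ for the closed ball of radius $R$ about the origin, and $\|\cdot\|_q$ for the norm of $L^q$ on $[0,1]$. Functions under convolutions and their primitives are extended by zero to $t<0$.

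Throughout, $h,\delta\in(0,1]$, so that $\delta\ell\le1$ and $\delta^\alpha\le\rho(\delta)$. The integer $d\geq0$ is defined by $\delta/2<2^{-d}\le\delta$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\alpha$, $n$ and the data $g,P,Q,R_0$ introduced in Sect. 3.

### 2.2 Fractional Order Integral

For $\gamma\in(0,1)$, let
$$
(I^\gamma f)(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-\xi)^{\gamma-1}f(\xi)\,d\xi .
$$
The kernel of $I^\alpha$ is $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, with $k(t)=0$ for $t\le0$. The Caputo derivative is ${}^CD^\alpha x=\frac{d}{dt}I^{1-\alpha}(x-x(0))$.

The following facts are known; see [2, §2] and [6, Propositions 1.1, 1.2, Lemma 1.1, Corollary 3.2], in the arXiv numbering.

**Proposition 1.** *Let $f\in L^\infty$ and $s=I^\alpha f$.*

*(a) For $\gamma\in\{\alpha,1-\alpha\}$, we have $\|(I^\gamma f)(t)-(I^\gamma f)(t')\|\le C\|f\|_\infty|t-t'|^\gamma$.*

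*(b) We have $(I^{1-\alpha}I^\alpha f)(t)=(I^\alpha I^{1-\alpha}f)(t)=\int_0^tf$. In particular, $s$ on $[0,t]$ determines $f$ almost everywhere on $[0,t]$.*

*(c) We have $\|s(t)\|^2\le2(I^\alpha\langle s,f\rangle)(t)$.*

*(d) If a continuous function $\varphi\ge0$ satisfies $\varphi\le a+bI^\alpha\varphi$ with constants $a,b\ge0$, then $\varphi\le C_{\alpha,b}\,a$.*

**Proposition 2.** *Let $f\in L^\infty$, and let $\Omega$ be the modulus of continuity of $W(t)=\int_0^tf$. Then*
$$
\|I^\alpha f\|_\infty\le C\Big(\Omega(1)+\int_0^1\xi^{\alpha-2}\Omega(\xi)\,d\xi\Big).
$$

*Proof.* Integration by parts gives
$$
(I^\alpha f)(t)=\int_0^\infty|\dot k(\xi)|\,(W(t)-W(t-\xi))\,d\xi.
$$
It remains to use $\|W(t)-W(t-\xi)\|\le\Omega(\min\{\xi,1\})$. ∎

### 2.3 Fractional Order Differences

The G.-L. difference of the order $1-\alpha$ is
$$
(\Delta_h^{1-\alpha}y)(t)=\sum_{j=0}^{[t/h]}(-1)^j\binom{1-\alpha}{j}y(t-jh).
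$$

**Proposition 3.** *If $y$ is Lipschitz continuous and $y(0)=0$, then*
$$
\|h^{\alpha-1}\Delta_h^{1-\alpha}y-I^\alpha\dot y\|_\infty\le4h^\alpha\|\dot y\|_\infty .
$$

*Proof.* Writing each $y(t-jh)$ as an integral of $\dot y$, we see that $h^{\alpha-1}\Delta_h^{1-\alpha}y$ is the convolution of $\dot y$ with
$$
k_h(t)=h^{\alpha-1}\sum_{j=0}^m(-1)^j\binom{1-\alpha}{j}=\frac{h^{\alpha-1}\Gamma(m+\alpha)}{\Gamma(\alpha)\,m!},\qquad m=[t/h].
$$
Gautschi's inequality [14] states that $(m+1)^{\alpha-1}\le\Gamma(m+\alpha)/m!\le m^{\alpha-1}$ for $m\ge1$. Hence, on $[mh,(m+1)h)$, both $k_h$ and $k$ lie between $k((m+1)h)$ and $k(mh)$. Summing over $m\ge1$ and adding the first interval, we get
$$
\int_0^\infty|k-k_h|\le hk(h)+\frac{h^\alpha}{\Gamma(1+\alpha)}+h^\alpha\le4h^\alpha.\qquad∎
$$

## 3 Conflict-Controlled System and its Approximation

Consider the system
$$
({}^CD^\alpha x)(t)=g(t,x(t),u(t),v(t)),\quad t\in[0,1],\qquad x(0)=x_0\in B(R_0).\tag{2}
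$$
The control $u(\cdot)$ and the disturbance $v(\cdot)$ are measurable and take values in finite-dimensional compact sets $P$ and $Q$. The assumptions are those of [4]:

- $(g.1)$ The function $g:[0,1]\times\mathbb R^n\times P\times Q\to\mathbb R^n$ is continuous.
- $(g.2)$ It is Lipschitz in $x$ on every ball, uniformly in $t,u,v$.
- $(g.3)$ $\|g(t,x,u,v)\|\le c_g(1+\|x\|)$ for some constant $c_g$.
- $(g.4)$ For all $t,x,p$, the Isaacs condition holds:
$$
H(t,x,p):=\min_{u\in P}\max_{v\in Q}\langle p,g(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle p,g(t,x,u,v)\rangle .
$$

The approximating system, with measurable controls $\tilde u(t)\in P$ and $\tilde v(t)\in Q$, is
$$
\dot y(t)=g(t,\tilde x(t),\tilde u(t),\tilde v(t)),\quad y(0)=0,\qquad \tilde x=x_0+h^{\alpha-1}\Delta_h^{1-\alpha}y.\tag{3}
$$
An interval $[0,T]$ is reduced to $[0,1]$ by passing to $x(Tt)$, $T^{\alpha-1}y(Tt)$, $T^\alpha g(Tt,\cdot)$ and $h/T$.

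By [4, Sect. 6], there are unique motions $x\in\{x_0\}+I^\alpha(L^\infty)$ and Lipschitz $y$. Moreover, $\|x\|_\infty$ and $\|\dot y\|_\infty$ are bounded uniformly in $x_0$, $h$ and the controls. By Proposition 3, we can therefore fix $R$ such that all values $x(t),\tilde x(t)$ lie in $B(R)$. For the restriction of $g$ to $x\in B(R)$, let $M$ be a bound of $\|g\|$, let $\lambda$ be a Lipschitz constant in $x$, and put
$$
\omega(\delta)=\max_{|t-t'|\le\delta,\;x,u,v}\|g(t,x,u,v)-g(t',x,u,v)\|,\qquad \eta=h^\alpha+\delta^\alpha+\omega(\delta).
$$
We use the functions
$$
w(t)=g(t,x(t),u(t),v(t))-g(t,\tilde x(t),\tilde u(t),\tilde v(t)),\qquad s=I^\alpha w=x-x_0-I^\alpha\dot y .
$$
Propositions 1(a) and 3 give
$$
\|w\|_\infty\le2M,\qquad\|s(t)-s(t')\|\le C|t-t'|^\alpha,\qquad\|x-\tilde x-s\|_\infty\le4Mh^\alpha.\tag{4}
$$

Let $\Delta$ be a partition $0=\tau_1<\dots<\tau_{N+1}=1$ with $\operatorname{diam}\Delta\le\delta$. We call $[\tau_j,\tau_{j+1})$ step $j$.

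**Definition 1.** A *mutual aiming procedure* $\Pi$ assigns to the histories of $x$ and $y$ on $[0,\tau_j]$ constant values $u(t)=u_j$ and $\tilde v(t)=\tilde v_j$ on step $j$. Its *guaranteed error* is
$$
\mathcal E(\Pi)=\sup_{x_0,\,v(\cdot),\,\tilde u(\cdot)}\|x-\tilde x\|_\infty .
$$

## 4 Mutual Aiming Procedure

Given a direction $p_j\in\mathbb R^n$, choose
$$
\begin{aligned}
u_j&\in\operatorname*{argmin}_{u\in P}\max_{v\in Q}\langle p_j,g(\tau_j,x(\tau_j),u,v)\rangle,\\
\tilde v_j&\in\operatorname*{argmax}_{\tilde v\in Q}\min_{\tilde u\in P}\langle p_j,g(\tau_j,\tilde x(\tau_j),\tilde u,\tilde v)\rangle .
\end{aligned}\tag{5}
$$
The procedure of [4] corresponds to $p_j=x(\tau_j)-\tilde x(\tau_j)$.

By Proposition 1(a) and (4), the functions $x$ and $\tilde x$ vary by at most $C(\delta^\alpha+h^\alpha)$ on a step. Thus, replacing $t,x(t),\tilde x(t)$ in the definition of $w(t)$ by $\tau_j,x(\tau_j),\tilde x(\tau_j)$ changes it by at most $C_0\eta$, with a fixed constant $C_0$. By (5) and $(g.4)$, the scalar product of the resulting vector with $p_j$ is at most $H(\tau_j,x(\tau_j),p_j)-H(\tau_j,\tilde x(\tau_j),p_j)$. Consequently, on step $j$,
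$$
\langle p_j,w(t)\rangle\le\varepsilon_j\|p_j\|,\qquad\varepsilon_j:=\lambda\|x(\tau_j)-\tilde x(\tau_j)\|+C_0\eta.\tag{6}
$$
This inequality lets us separate the choice of directions from the dynamics.

**Definition 2.** A *direction rule* assigns a vector $p_j$ to the restriction of a function $f\in L^\infty$ to $[0,\tau_j)$. The function $f$ is *compatible* with the rule if $\|f\|_\infty\le1$ and $\langle p_j,f(t)\rangle\le0$ almost everywhere on each step $j$. The rule is *nodal* if $p_j$ depends only on the values $(I^\alpha f)(\tau_i)$, $i\le j$.

**Lemma 1.** *Suppose that a direction rule ensures $\|I^\alpha f\|_\infty\le A$ for every compatible $f$. Then there is a procedure $\Pi$ of the form (5) with $\mathcal E(\Pi)\le C(A+\eta)$. If the rule is nodal, then $\Pi$ uses $x$ only through its values at the nodes.*

*Proof.* Fix a constant $K>0$ with $K\ge2M+\varepsilon_j$ for all possible $\varepsilon_j$. Let $e_j=p_j/\|p_j\|$, with $e_j=0$ if $p_j=0$. On step $j$, put
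$$
b(t)=\varepsilon_je_j,\qquad f(t)=(w(t)-b(t))/K.
$$
The direction $p_j$ is obtained by applying the rule to the part of $f$ already formed. This uses only the permitted information, by Proposition 1(b) and the identity
$$
K\,I^\alpha f=x-x_0-I^\alpha\dot y-I^\alpha b .
$$
The same identity proves the claim about nodal rules.

By (6), $f$ is compatible. By (4), $\|b(t)\|\le\lambda\|s(t)\|+C\eta$. Hence
$$
\|s(t)\|\le KA+C\eta+\lambda(I^\alpha\|s\|)(t).
$$
Proposition 1(d) and (4) complete the proof. ∎

Let $f_j$ be the mean value of $f$ over step $j$, and let $\bar f$ be the function equal to $f_j$ on that step.

**Lemma 2.** *Let $\psi_m$ be finitely many nonzero scalar functions in $L^2$, and let $\pi_m>0$ satisfy $\sum_m\pi_m\le1$. There is a direction rule such that, for all compatible $f$ and all $m$,*
$$
\Big\|\int_0^1\psi_m\bar f\,dt\Big\|\le\|\psi_m\|_2\sqrt{2n\delta\ln(2n/\pi_m)} .
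$$

*Proof.* Put $\mu_m=\|\psi_m\|_2^{-1}\sqrt{2\delta^{-1}\ln(2n/\pi_m)}$ and
$$
b_{mj}=\mu_m\int_{\tau_j}^{\tau_{j+1}}\psi_m\,dt,\qquad X_{mj}=\sum_{i<j}b_{mi}f_i,\qquad c_{mj}=\frac{\pi_m}{\prod_{i<j}\cosh b_{mi}}.
$$
With $\sinh$ applied coordinatewise, define
$$
p_j=\sum_mc_{mj}\tanh(b_{mj})\sinh X_{mj}.\tag{7}
$$
Consider the potential $\Phi_j=\sum_mc_{mj}\sum_{\nu=1}^n\cosh X_{mj}^{(\nu)}$. By convexity,
$$
\cosh(X+b\xi)\le\cosh X\cosh b+\xi\sinh X\sinh b,\qquad|\xi|\le1 .
$$
Therefore $\Phi_{j+1}\le\Phi_j+\langle p_j,f_j\rangle\le\Phi_j$, and so $\Phi_{N+1}\le\Phi_1\le n$.

The Cauchy–Schwarz inequality gives $\sum_jb_{mj}^2\le\delta\mu_m^2\|\psi_m\|_2^2=2\ln(2n/\pi_m)$. Since $e^{|X|}\le2\cosh X$ and $\cosh b\le e^{b^2/2}$, we obtain
$$
|X_{m,N+1}^{(\nu)}|\le2\ln(2n/\pi_m).
$$
It remains to note that $X_{m,N+1}=\mu_m\int_0^1\psi_m\bar f\,dt$. ∎

**Theorem 1.** *Let $(g.1)$–$(g.4)$ hold. For any $h,\delta\in(0,1]$ and any partition with $\operatorname{diam}\Delta\le\delta$, there is a mutual aiming procedure $\Pi$ of the form (5), (7) such that*
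$$
\mathcal E(\Pi)\le C\big(h^\alpha+\rho(\delta)+\omega(\delta)\big).
$$

*Proof.* By Lemma 1, it suffices to find a direction rule that ensures $\|I^\alpha f\|_\infty\le C\rho(\delta)$.

The primitive of $f-\bar f$ is $2$-Lipschitz and vanishes at the nodes, so its modulus of continuity is at most $C\min\{\xi,\delta\}$. Proposition 2 gives $\|I^\alpha(f-\bar f)\|_\infty\le C\delta^\alpha$. In view of Proposition 1(a), we only need to bound $I^\alpha\bar f$ at the points $\theta_i=i2^{-d}$, $1\le i\le2^d$.

*Case $\alpha\le1/2$.* Put $r=\delta\ell$ and apply Lemma 2 with
$$
\psi_i(t)=\min\{k(\theta_i-t),k(r)\},\qquad\pi_i=2^{-d}.
$$
The truncation changes the kernel by at most $Cr^\alpha$ in $L^1$, and $\ln(2n/\pi_i)\le C\ell$. Hence
$$
\|(I^\alpha\bar f)(\theta_i)\|\le Cr^\alpha+Cr^{1/2}\|\psi_i\|_2,\qquad\|\psi_i\|_2^2\le rk(r)^2+\int_r^1k^2 .
$$
The last expression is at most $Cr^{2\alpha-1}$ if $\alpha<1/2$, and at most $C\ell$ if $\alpha=1/2$. In both cases we get the bound $C\rho(\delta)$.

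*Case $\alpha>1/2$.* For $0\le l\le d$ and $1\le i\le2^l$, apply Lemma 2 with
$$
\psi_{li}(t)=k(i2^{-l}-t)-k((i-1)2^{-l}-t),\qquad\pi_{li}=4^{-l}/2 .
$$
Since $\alpha>1/2$, the integral $\int_{\mathbb R}(k(t+1)-k(t))^2dt$ is finite. Scaling gives $\|\psi_{li}\|_2\le C2^{-l(\alpha-1/2)}$.

The vector $\int\psi_{li}\bar f$ is the increment of $I^\alpha\bar f$ over a dyadic interval of length $2^{-l}$. The interval $[0,\theta_i)$ is a disjoint union of dyadic intervals, at most one of each length. Therefore
$$
\|(I^\alpha\bar f)(\theta_i)\|\le C\delta^{1/2}\sum_{l\ge0}2^{-l(\alpha-1/2)}\sqrt{l+1}\le C\delta^{1/2}.\qquad∎
$$

We give one application. Fix $x_0$, and let $J$ be a functional on continuous paths that is $1$-Lipschitz in the uniform norm. A *non-anticipative strategy* is a map $\mathbf a$ from $Q$-valued to $P$-valued realizations that preserves almost everywhere coincidence on each interval $[0,t]$. Put
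$$
\mathrm{Val}=\inf_{\mathbf a}\sup_{v(\cdot)}J(x),\qquad\mathrm{Val}_h=\inf_{\mathbf a}\sup_{\tilde v(\cdot)}J(\tilde x),
$$
where $u=\mathbf a[v]$ and $\tilde u=\mathbf a[\tilde v]$, respectively. By [7], these are the values of the original and approximating games, and $\mathrm{Val}_h\to\mathrm{Val}$ as $h\to0$.

**Corollary 1.** *Under $(g.1)$–$(g.4)$, for such $J$, we have $|\mathrm{Val}-\mathrm{Val}_h|\le Ch^\alpha$.*

*Proof.* Given a strategy $\mathbf a$ in system (3), run the procedure of Theorem 1 with $\tilde u=\mathbf a[\tilde v]$. This can be done step by step, because $\tilde v$ on $[0,\tau_{j+1})$ is known at time $\tau_j$. The resulting map $v\mapsto u$ is non-anticipative, and $J(x)\le J(\tilde x)+\mathcal E(\Pi)$. Letting $\delta\to0$ gives $\mathrm{Val}\le\mathrm{Val}_h+Ch^\alpha$.

Replacing $p$ by $-p$ shows that $(g.4)$ is preserved when $u$ and $v$ are interchanged. Thus Theorem 1 also gives a procedure that forms $v,\tilde u$ against arbitrary $u,\tilde v$. Running it with $u=\mathbf a[v]$ turns a strategy in (2) into a strategy in (3), and gives $\mathrm{Val}_h\le\mathrm{Val}+Ch^\alpha$. ∎

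## 5 Mutual Aiming with Measurements at the Nodes

Rule (7) needs the means $f_j$, which are not determined by the values of $x$ at the nodes. The next procedure avoids them.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a procedure $\Pi$ that uses at time $\tau_j$ only the values $x(\tau_1),\dots,x(\tau_j)$ and the history of $y$, and satisfies*
$$
\mathcal E(\Pi)\le C\big(h^\alpha+\rho_*(\delta)+\omega(\delta)\big),\qquad
\rho_*(\delta)=\begin{cases}\delta^\alpha\ell^4,&\alpha\le1/2,\\ \delta^{1/2},&\alpha>1/2.\end{cases}
$$

*Proof.* By Lemma 1, we need a nodal rule that ensures $\|I^\alpha f\|_\infty\le C\rho_*(\delta)$. Below, $r$ and $r'$ range over $\{1,1/2,\dots,2^{-d}\}$. The operator $E_r$ replaces a function by its means over the dyadic intervals of length $r$. We write $\tau(t)=\tau_j$ on step $j$.

*Step 1: an observable substitute for $f$.* Put
$$
\sigma=I^\alpha f,\qquad W=I^{1-\alpha}\sigma,\qquad\widetilde W=I^{1-\alpha}(\sigma\circ\tau),\qquad F(t)=\frac{\widetilde W(t)-\widetilde W(t-\delta)}{\delta}.
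$$
The function $F$ on $[0,\tau_j]$ is determined by $\sigma(\tau_i)$, $i\le j$.

By Proposition 1, $W$ is the primitive of $f$, and $\|\sigma\circ\tau-\sigma\|_\infty\le C\delta^\alpha$. Hence $\widetilde W-W$ is Hölder continuous of the order $1-\alpha$ with a constant $C\delta^\alpha$. Moreover,
$$
\int_a^bF=\frac1\delta\int_0^\delta\big(\widetilde W(b-\xi)-\widetilde W(a-\xi)\big)d\xi,\qquad(I^\alpha F)(t)=\frac1\delta\int_{t-\delta}^t\sigma\circ\tau .
$$
The first identity gives $\|\int_a^b(F-f)\|\le2\delta+C\delta^\alpha(b-a)^{1-\alpha}$. Altogether,
$$
\|F\|_\infty\le C,\qquad\|E_r(F-f)\|_\infty\le C(\delta/r)^\alpha,\qquad\|I^\alpha F-I^\alpha f\|_\infty\le C\delta^\alpha.\tag{8}
$$

*Step 2: an estimate at one scale.* Let $q\ge3$. In Steps 2 and 3, the constants do not depend on $q$. On each dyadic interval $[a,a+r)$, define
$$
z_r(t)=\int_a^tF,\qquad G_r(t)=(a+r-t)\,\|z_r(t)\|^{q-2}z_r(t),
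$$
and put $Z_r=\|z_r\|_q$. Note that $Z_r\le Cr$. The function $G_r$ vanishes at both ends of each such interval, so it is Lipschitz on $[0,1]$. Integration by parts and Hölder's inequality give
$$
Z_r^q=q\int_0^1\langle G_r,F\rangle\,dt,\qquad\|G_r\|_1\le rZ_r^{q-1},\qquad\|\dot G_r\|_1\le CqrZ_r^{q-2}.\tag{9}
$$

If $t,t'$ lie in one dyadic interval of length $r'\le r$, then $z_r(t)-z_r(t')=z_{r'}(t)-z_{r'}(t')$. Therefore
$$
\begin{aligned}
\|G_r(t)-G_r(t')\|\le{}&r'\|z_r(t)\|^{q-1}\\
&+qr\big(\|z_r(t)\|^{q-2}+\|z_r(t')\|^{q-2}\big)\big(\|z_{r'}(t)\|+\|z_{r'}(t')\|\big).
\end{aligned}
$$
Average over $t'$ in this interval and integrate over $t\in[0,1]$. Both marginals of the resulting measure are the Lebesgue measure, so Hölder's inequality yields
$$
\|G_r-E_{r'}G_r\|_1\le r'Z_r^{q-1}+4qrZ_r^{q-2}Z_{r'}.\tag{10}
$$

To estimate $\int\langle G_r,F-f\rangle$, write
$$
G_r=E_rG_r+\sum_{2^{-d}<r'\le r}E_{r'/2}(G_r-E_{r'}G_r)+(G_r-E_{2^{-d}}G_r).
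$$
In the first term and in the sum, move the outer averaging operator to $F-f$ and use (8)–(10). The last term has $L^1$ norm at most $\delta\|\dot G_r\|_1$, and so does $G_r-G_r\circ\tau$. Since $\sum_{r'\le r}r'(\delta/r')^\alpha\le Cr(\delta/r)^\alpha$, the identity in (9) gives
$$
Z_r^q\le q\int_0^1\langle G_r\circ\tau,f\rangle\,dt+Cq^2rZ_r^{q-2}\Big(\delta+\sum_{r'\le r}(\delta/r')^\alpha Z_{r'}\Big).\tag{11}
$$
Here the terms containing $Z_r^{q-1}$ are absorbed by the summand $r'=r$.

*Step 3: the rule.* For positive numbers $b_r$ chosen below, define the nodal rule
$$
p_j=\sum_rb_r^{-q}G_r(\tau_j).
$$
Put
$$
Y=\Big(\sum_r(Z_r/b_r)^q\Big)^{1/q},\quad B_r=\frac r{b_r^2}\Big(\delta+\sum_{r'\le r}(\delta/r')^\alpha b_{r'}\Big),\quad B=\Big(\sum_rB_r^{q/2}\Big)^{2/q}.
$$
Multiply (11) by $b_r^{-q}$ and sum over $r$. For compatible $f$, the sum of the integrals is non-positive. Using $Z_{r'}\le Yb_{r'}$ and Hölder's inequality, we find $Y^q\le Cq^2(1+Y)Y^{q-2}B$. Hence
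$$
Y\le1+Cq^2B.\tag{12}
$$

Let $V$ be the primitive of $F$, and let $\Omega$ be its modulus of continuity. The mean of $\|V-V(a)\|$ over a dyadic interval $[a,a+r)$ is at most $r^{-1/q}Z_r$. Thus $\|E_{r/2}V-E_rV\|_\infty\le3r^{-1/q}Z_r$. We also have $\|V-E_{2^{-d}}V\|_\infty\le C\delta$. Every interval of length $r$ is covered by two adjacent closed dyadic intervals of that length, so
$$
\Omega(r)\le4\|V-E_rV\|_\infty\le C\delta+CY\sum_{r'\le r}(r')^{-1/q}b_{r'}.\tag{13}
$$
For $\xi\le\delta$, we use $\Omega(\xi)\le C\xi$.

*Step 4: the parameters.* If $\alpha\le1/2$, take $q=2+\ell$ and $b_r=\delta^\alpha r^{1-\alpha}$. Then
$$
B_r=(\delta/r)^{1-2\alpha}+\sum_{r'\le r}(r'/r)^{1-2\alpha}\le C\ell .
$$
Since $(d+1)^{2/q}\le C$, we get $B\le C\ell$, and (12) gives $Y\le C\ell^3$. Also $r^{-1/q}\le e$. By (13), $\Omega(\xi)\le C\ell^3\delta^\alpha\xi^{1-\alpha}$ on $[\delta,1]$. Proposition 2 yields $\|I^\alpha F\|_\infty\le C\delta^\alpha\ell^4$.

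If $\alpha>1/2$, take
$$
\gamma=(\alpha-1/2)/3,\qquad q=1/\gamma,\qquad b_r=(\delta r)^{1/2}\min\{(r/\delta)^\gamma,r^{-\gamma}\}.
$$
Then $\sum_{r'}(\delta/r')^\alpha b_{r'}\le\delta\sum_{r'}(\delta/r')^{2\gamma}\le C\delta$. It follows that $B_r\le C((\delta/r)^{2\gamma}+r^{2\gamma})$, so $B\le\sum_rB_r\le C$ and $Y\le C$. By (13), $\Omega(\xi)\le C\delta^{1/2}\xi^{1/2-2\gamma}$ on $[\delta,1]$. Since $\alpha-3/2-2\gamma=\gamma-1$, Proposition 2 yields $\|I^\alpha F\|_\infty\le C\delta^{1/2}$.

In both cases, the last inequality in (8) completes the proof. ∎

## 6 Example 1: A Lower Estimate for All Procedures

Let $n=2$ and
$$
g(t,x,u,v)=(2+v\cos u,\;v\sin u),\qquad P=[0,2\pi],\quad Q=[-1,1].\tag{14}
$$
In this section and the next, the coordinates of a vector are written as $a=(a',a'')$. Conditions $(g.1)$–$(g.3)$ clearly hold, and $\omega=0$. Both sides in $(g.4)$ equal $2p'$. In the lower estimates we take $x_0=0$.

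**Theorem 3.** *Consider system (14), any $h\in(0,1]$ and the uniform partition with the step $\delta=1/N$. Every mutual aiming procedure satisfies*
$$
\mathcal E(\Pi)\ge c\big(h^\alpha+\rho(\delta)\big),
$$
*where $c>0$ depends only on $\alpha$.*

*Proof.* The first coordinate of $g$ lies in $[1,3]$. At the time $t=6^{-1/(1-\alpha)}h<h$, we therefore have $x'(t)\ge t^\alpha$ and $\tilde x'(t)\le3h^{\alpha-1}t=t^\alpha/2$. Together with (4), where $M=3$, this gives
$$
\mathcal E(\Pi)\ge ch^\alpha,\qquad S:=\sup_{v(\cdot),\tilde u(\cdot)}\|s\|_\infty\le C\mathcal E(\Pi).\tag{15}
$$
It remains to prove that $S\ge c\rho(\delta)$.

*Step 1: reduction to signs.* Given $u_j,\tilde v_j$, put $a_j=\pm(1+|\tilde v_j|)(\cos u_j,\sin u_j)$, with the sign chosen so that $a_j''\ge0$. For either $\zeta_j\in\{-1,1\}$, there are constants $v\in\{-1,1\}$ and $\tilde u\in P$ for which $w=\zeta_ja_j$ on step $j$. Fix such choices.

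Every sequence of signs now generates admissible realizations $v(\cdot),\tilde u(\cdot)$. The vector $a_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$, and it satisfies $1\le\|a_j\|\le2$ and $a_j''\ge1-|a_j'|$. We have
$$
s(j\delta)=\sum_{i\le j}\kappa_{j+1-i}\,\zeta_ia_i,\qquad\kappa_i:=\int_{(i-1)\delta}^{i\delta}k\ge\delta k(i\delta)\ge\delta k(1)\quad(1\le i\le N).
$$
For independent fair signs, $\mathbb E\|s(1)\|^2\ge\sum_i\kappa_i^2\ge\delta k(1)^2$. Thus $S\ge k(1)\delta^{1/2}$. This settles the case $\alpha>1/2$. It also settles any fixed bounded range of $N$ for every $\alpha$, so below we may assume that $N$ is large.

*Step 2: a large local deviation or a persistent drift.* Let $1\le m\le N$ and $\beta_1,\dots,\beta_m\in(0,1]$. Put
$$
\Lambda=\sum_{i=1}^m\kappa_i\beta_i,\qquad\Theta=\prod_{i=1}^m(1+\beta_i^2).
$$
We claim that
$$
S\ge\min\Big\{\frac\Lambda4,\;\frac{k(1)}{32m\Theta}\Big\}.\tag{16}
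$$

Suppose that $S<\Lambda/4$. Consider a block of $m$ consecutive steps ending with step $l$, and fix all earlier signs arbitrarily. Let $\mathbb E$ correspond to independent fair signs in the block. Let $\mathbb E_\beta$ correspond to independent signs with $\mathbb E_\beta\zeta_{l+1-i}=\beta_i$. Then
$$
\frac\Lambda2>2S\ge\mathbb E_\beta s''(l\delta)-\mathbb Es''(l\delta)\ge\sum_{i=1}^m\kappa_i\beta_i\big(1-\mathbb E_\beta|a'_{l+1-i}|\big).
$$
Hence $\mathbb E_\beta|a_j'|\ge1/2$ for some step $j$ of the block. The density of the biased distribution with respect to the fair one is $\prod_i(1+\beta_i\zeta_{l+1-i})$, and its second moment is $\Theta$. The Cauchy–Schwarz inequality gives
$$
1/4\le\Theta\,\mathbb E|a_j'|^2\le2\Theta\,\mathbb E|a_j'| .
$$

The contribution of the block to $s'(1)$ is $X=\sum_{i=l-m+1}^l\kappa_{N+1-i}\zeta_ia_i'$. Under the fair distribution, its partial sums form a martingale with mean zero. Conditioning on the signs up to step $j$, and then averaging over $\zeta_j$, gives
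$$
\mathbb E|X|\ge\kappa_{N+1-j}\,\mathbb E|a_j'|\ge\frac{\delta k(1)}{8\Theta}.
$$
Since $\mathbb EX=0$, some choice of signs in the block gives $X\ge\mathbb E|X|/2\ge\delta k(1)/(16\Theta)$.

Make such choices successively in the first $[N/m]\ge N/(2m)$ disjoint blocks. On the remaining steps, choose signs with $\zeta_ja_j'\ge0$. Then $s'(1)\ge k(1)/(32m\Theta)$, which proves (16).

*Step 3: the parameters.* If $\alpha<1/2$, take $m=[(\alpha/2)\log_2N]$ and $\beta_i=1$. Then $\Theta=2^m\le N^{\alpha/2}$, and
$$
\Lambda=\frac{(m\delta)^\alpha}{\Gamma(1+\alpha)}\ge c\rho(\delta),\qquad\frac1{m\Theta}\ge\frac{c\,\delta^{\alpha/2}}\ell\ge c\rho(\delta).
$$
If $\alpha=1/2$, take $m=\lceil N^{1/8}\rceil$ and $\beta_i=i^{-1/2}$. Then $\Theta=m+1$, and
$$
\Lambda\ge\sqrt{\delta/\pi}\,\sum_{i=1}^m\frac1i\ge c\rho(\delta),\qquad\frac1{m\Theta}\ge c\,\delta^{1/4}\ge c\rho(\delta).
$$
In both cases, (16) gives $S\ge c\rho(\delta)$. ∎

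## 7 Example 2: Accuracy of the Extremal Shift Procedure

Let $\Pi_0$ be the procedure of [4], that is, (5) with $p_j=x(\tau_j)-\tilde x(\tau_j)$ and any choice of the extremal elements.

**Theorem 4.** *Under the assumptions of Theorem 1,*
$$
\mathcal E(\Pi_0)\le C\big((h+\delta)^{\alpha/2}+\omega(\delta)\big).
$$
*For system (14), any $h\in(0,1]$ and the uniform partition with the step $\delta=1/N$,*
$$
\mathcal E(\Pi_0)\ge c\,\delta^{\alpha/2}.
$$
*In particular, in this example the exact order is $\delta^{\alpha/2}$ when $h\le\delta$.*

*Proof.* The upper estimate is the argument of [4] with the rates retained. By (4), $\|s(t)-p_j\|\le C(h^\alpha+\delta^\alpha)$ on step $j$. Hence (6) gives
$$
\langle s(t),w(t)\rangle\le\varepsilon_j\|p_j\|+C(h^\alpha+\delta^\alpha)\le C\big(\|s(t)\|^2+h^\alpha+\delta^\alpha+\omega(\delta)^2\big).
$$
It remains to apply Proposition 1(c), (d) and (4).

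For the lower estimate, put $A=\mathcal E(\Pi_0)$. On step $j$, choose $v\in\{-1,1\}$ with $v\cos u_j\ge0$, and $\tilde u\in\{0,\pi\}$ with $\tilde v_j\cos\tilde u\le0$. Then $a_j=v(\cos u_j,\sin u_j)$ is a unit vector with $a_j'\ge0$, and $w=a_j+(|\tilde v_j|,0)$ on this step.

Let $\Sigma=\sum_{j=1}^Na_j'$. Since $s'(1)\ge\delta k(1)\Sigma$, inequality (15) gives
$$
\delta\Sigma\le CA.\tag{17}
$$
The second coordinate of $y$ vanishes identically, so $s''=x''-\tilde x''$. In system (14), the choice of $u_j$ in (5) means that $\langle p_j,a_j\rangle=0$. As $a_j$ is a unit vector in the plane,
$$
|s''(\tau_j)|=|p_j''|=\|p_j\|\,a_j'\le Aa_j'\quad(j\le N),\qquad|s''(1)|\le A.\tag{18}
$$

The kernel $k(t)$ is a positive multiple of $\int_0^\infty e^{-t\xi}\xi^{-\alpha}d\xi$. Hence $(\kappa_{i+1})_{i\ge0}$ is a positive mixture of sequences $(z^i)_{i\ge0}$ with $0<z<1$. The matrices $(z^{|i-j|})$ are positive semidefinite, and therefore so is $(\kappa_{|i-j|+1})$. Using also $(a_j'')^2\ge1-a_j'$ and $\kappa_1\ge\delta^\alpha$, we obtain
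$$
\sum_{j=1}^Na_j''\,s''(\tau_{j+1})=\frac12\sum_{i,j}\kappa_{|i-j|+1}a_i''a_j''+\frac{\kappa_1}2\sum_j(a_j'')^2\ge\frac{\delta^\alpha}2(N-\Sigma).
$$
By (18), the left-hand side is at most $A(\Sigma+1)$. Multiplication by $\delta$ and (17) give
$$
\delta^\alpha(1-\delta\Sigma)\le CA^2+2\delta A.
$$
If $\delta\Sigma\ge1/2$, then $A\ge c$ by (17). Otherwise, either $CA^2\ge\delta^\alpha/4$ or $A\ge\delta^{\alpha-1}/8\ge1/8$. In every case, $A\ge c\,\delta^{\alpha/2}$. ∎

## 8 Conclusion

Suppose that $(g.1)$–$(g.4)$ hold and that $g$ is Hölder continuous in time with the exponent $\min\{\alpha,1/2\}$, uniformly on bounded sets. Then mutual aiming with the G.-L. approximating system attains the accuracy $O(h^\alpha+\rho(\delta))$. This order cannot be improved over the class of such systems by deterministic procedures with piecewise constant controls. For small enough $h$, an accuracy $\varepsilon$ is reached with $O(\varepsilon^{-\max\{1/\alpha,2\}})$ steps, up to logarithmic factors when $\alpha\le1/2$. The extremal shift procedure may need a number of equal steps of order $\varepsilon^{-2/\alpha}$.

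If the state is measured only at the nodes, Theorems 2 and 3 give the same optimal order for $\alpha>1/2$. For $\alpha\le1/2$ they determine the power of $\delta$, but the power of the logarithm remains open.
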